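# Feature selection and rotational invariance under every isotropic log-concave distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rotationally invariant learning algorithms on problems whose label is a threshold function of one of $n$ features. Ng (2004) showed that each such algorithm needs $\Omega(n/\epsilon)$ examples to reach error $\epsilon$ under *some* input distribution. We show that this happens under *every* isotropic log-concave distribution. For any fixed $\beta>0$ and all sufficiently small $\epsilon$, the lower bound holds for all but a $\beta$ fraction of the choices of feature and threshold, even if the algorithm is designed for the problem at hand. No symmetry, smoothness or independence of the features is assumed, and no logarithmic factor is lost. On these problems the linear SVM is therefore optimal among rotationally invariant algorithms, up to a constant factor, while feature selection needs only $O(\epsilon^{-1}\log(n/\epsilon))$ examples. The main tool is a new entropy inequality: in a suitable linear position, adding Gaussian noise of scale $s$ to a log-concave vector raises its entropy by at most $O(ns)$, at all scales $s$ simultaneously.

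## 1. Introduction

Suppose that only one of $n$ input features determines the label. An algorithm that examines features individually can find it from a number of examples logarithmic in $n$. Many standard algorithms do not examine features individually, because their predictions are unchanged when all inputs are rotated. These include $L_2$ regularized logistic regression, SVMs, pipelines that begin with PCA or ICA, and fully connected networks trained by backpropagation from a spherically symmetric initialization. Ng (2004) proved that for each such algorithm there is a one-feature problem requiring $\Omega(n/\epsilon)$ examples.

That theorem takes its input distribution from a worst case construction. It leaves open whether rotational invariance is costly on ordinary data. There is reason for doubt, since the shape of the data can reveal the coordinate axes. If the features are independent and uniform, the inputs fill a cube, and an invariant algorithm can try to locate its faces before selecting a feature.

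Later lower bounds mostly concern inputs that reveal nothing of this kind. They use Hadamard designs (Warmuth & Vishwanathan, 2005; Warmuth et al., 2021), Gaussian inputs (Li et al., 2021; Ghosh et al., 2026), or other rotationally symmetric input laws (Warmuth et al., 2025). Glasgow (2023) treats an XOR target on the Boolean cube, with a bound of order $n/\log^2 n$ at constant error. Abbe and Boix-Adserà (2022) study the related cost of symmetry for noisy gradient descent.

In this paper, we prove the $\Omega(n/\epsilon)$ bound for every isotropic log-concave distribution and for most one-feature threshold problems on it. The shape of such data, however cleverly it is used, saves an invariant algorithm at most a constant factor on these problems. The word "most" is needed: we give a distribution with one feature that can be predicted without any examples.

The difficulty is to bound how much an input reveals about its own orientation. For the cube, the relevant Fisher information is infinite, as is the relative entropy between the cube and a slightly rotated copy. We show nevertheless that one example carries only $O(n\eta)$ nats about a random rotation of size $\eta$ in a suitable large subspace. This rests on an inequality for Gaussian smoothing, which may be of independent interest, and on the recent solution of Bourgain's slicing problem (Guan, 2024; Klartag & Lehec, 2025).

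## 2. Preliminaries

Inputs are drawn i.i.d. from a distribution $\mu$ on $\mathbb R^n$, $n\ge2$, with density $p$. We assume that $\mu$ is **log-concave** ($\log p$ is concave) and **isotropic** (mean zero, identity covariance). Examples include independent standardized uniform, Laplace, exponential or Gaussian features, and the uniform distribution on any convex body after whitening. We write $X\sim\mu$.

For a feature $j$ and a level $q\in(0,1)$, let $t_j(q)$ be the $q$-quantile of $X_j$. The problem $\mathcal D_{j,q}$ has inputs from $\mu$ and labels
$$y=1\{x_j\ge t_j(q)\}.$$
Fractions of problems are measured with $j$ and $q$ uniform. An algorithm **learns** a problem to error $\epsilon$ from $m$ examples if, with probability at least $9/10$, its hypothesis has misclassification error at most $\epsilon$.

The letters $C,c$ denote positive universal constants that may change from line to line. Those with subscripts stay fixed. We write $h$, $H$, $I$ and $D$ for differential entropy, discrete entropy, mutual information and relative entropy. The identity matrix is $\mathrm{Id}$, the operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $Z$ is a standard Gaussian vector. For a subspace $V$, $P_V$ is the orthogonal projection and $x_V=P_Vx$.

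We use the following facts about an isotropic log-concave density $p$ on $\mathbb R^n$, in any dimension $n\geq1$.

- **(F1)** Marginals, convolutions and restrictions to convex sets preserve log-concavity, and $r\mapsto P(|X|\le r)$ is log-concave (Prékopa, 1973).
- **(F2)** If $n=1$, then $c\min\{P(X\le t),P(X\ge t)\}\le p(t)\le1$. If $n=2$, then $p(z)\le Ce^{-c|z|}$ (Bobkov, 1999; Lovász & Vempala, 2007; Klivans et al., 2009).
- **(F3)** $p(w)\ge e^{-Cn}\sup p$ whenever $|w|\le1/9$ (Lovász & Vempala, 2007).
- **(F4)** $P(|X|>C_0\sqrt n)\le e^{-\sqrt n}$ for a constant $C_0\ge4$ (Paouris, 2006).
- **(F5)** $\sup p\le C^n$. This is the slicing theorem (Klartag & Lehec, 2025).

Three consequences of (F2) will be useful. Let $a,b$ be unit vectors, $t\in\mathbb R$, and $\rho,\tau,\eta>0$. Let $\Delta$ be the event that exactly one of $a^TX$ and $b^TX$ is at least $t$. Then
$$E\big[(1+(b^TX)^2)\,1\{|a^TX-t|\le\rho\}\big]\le C\rho,\tag{1}$$
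$$P(|a^TX-t|\le\rho,\ |b^TX|\le\tau)\le C\rho\tau\quad\text{if }a\perp b,\tag{2}$$
$$E\big[(1+|a^TX-t|/\eta)\,1_\Delta\big]\le C\eta\quad\text{if }|a-b|\le\eta.\tag{3}$$
To see these, let $z$ be the projection of $X$ onto a plane containing $a$ and $b$. Its density is bounded, which gives (2). On the annulus $\ell\le|z|<\ell+1$ the density is at most $Ce^{-c\ell}$, and a strip of half-width $\rho$ meets this annulus in area at most $4\rho(\ell+1)$. Summing over $\ell$ gives (1). It also gives (3), since $|a^TX-t|\le\eta|z|$ on $\Delta$.

## 3. Gaussian smoothing of log-concave inputs

A small random rotation moves an input much as a small Gaussian noise does. The information that $X+sZ$ carries about the noise is $h(X+sZ)-h(X)$, so we begin by bounding this quantity.

**Theorem 3.1:** *Let $X$ be isotropic and log-concave in $\mathbb R^n$. There is an invertible matrix $B$, with singular values satisfying $\sum_i|\log\sigma_i(B)|\le Cn$, such that for independent $Z$ and all $s>0$,*
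$$h(BX+sZ)\le h(BX)+Cns.\tag{4}$$

The proof is in Appendix A. The two ends of the range of $s$ correspond to known results. At $s=1$, (4) is a reverse entropy power inequality of the kind proved by Bobkov and Madiman (2012). As $s\to0$, for $X$ uniform on a convex body, the entropy increase is governed by surface area, and (4) corresponds to the reverse isoperimetric inequality of Ball (1991), up to a constant. The content of Theorem 3.1 is that a single position gives the linear rate at every intermediate scale. We have not found this in the literature. Section 5 shows that the order $ns$ is best possible.

We will use the theorem in the following form.

**Corollary 3.2:** *Let $X$ be log-concave with covariance $\Lambda\succeq\mathrm{Id}/20$, let $0<\beta<1$, and put $u=e^{-C_1/\beta}$. There is an independent centered Gaussian vector $\xi$ with invertible covariance $\Sigma$ such that*
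$$h(X+s\xi)\le h(X)+Cns\quad\text{for all }s>0,$$
*and the eigenvectors of $\Sigma$ with eigenvalue at least $u^2$ span a subspace $V$ of codimension at most $\beta n/8$.*

**Proof.** Apply Theorem 3.1 to $\Lambda^{-1/2}(X-EX)$ and put $\xi=\Lambda^{1/2}B^{-1}Z$. At most $\beta n/8$ singular values of $B$ exceed $e^{8C/\beta}$. Hence all but $\beta n/8$ singular values of $\Lambda^{1/2}B^{-1}$ are at least $e^{-8C/\beta}/\sqrt{20}$. This is at least $u$ if $C_1$ is large enough. $\square$

## 4. Rotational invariance and log-concave inputs

For a training set $S$ and a rotation $M\in SO(n)$, let $MS$ be the set with each input multiplied by $M$ and the labels unchanged. Let $L[S]$ be the classifier that algorithm $L$ produces from $S$.

**Definition 4.1** (after Ng, 2004)**:** An algorithm $L$ is **rotationally invariant** if $L[MS](Mx)=L[S](x)$ for all $S$, $M$ and $x$. If $L$ is randomized, we require that the random functions $x\mapsto L[MS](Mx)$ and $x\mapsto L[S](x)$ have the same law.[^1]

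[^1]: Ng asks only for equality in law at each fixed $x$. Under that definition, our proof gives Theorem 4.3 with "learns to error $\epsilon$" replaced by "has expected error at most $\epsilon$". The only step affected is (14), which then holds without its last term.

An invariant algorithm performs equally well on all rotated copies of a problem, so we may hand it a randomly rotated copy. Let $V$ be a subspace of dimension $d\ge2$. Call a random rotation $M$ a **$(V,\eta)$-rotation** if it fixes $V^\perp$ pointwise, satisfies $\|M-\mathrm{Id}\|\le\eta$, and has a law that is unchanged by conjugation with orthogonal maps of $V$. For any fixed $x$ with $x_V\ne0$, such a rotation satisfies
$$Mx=x-\kappa x_V+rU,\qquad0\le\kappa\le\eta^2/2,\quad0\le r\le\eta|x_V|,\tag{5}$$
where $U$ is uniform on the unit sphere of $V\cap x_V^\perp$ and is independent of $(\kappa,r)$. The bound on $\kappa$ follows from $\langle Mx-x,x_V\rangle=-|Mx-x|^2/2$. The law of $U$ follows by conjugating with the maps that fix $x_V$.

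**Proposition 4.2:** *Let $X$ be isotropic and log-concave in $\mathbb R^n$, $n\geq2$, let $0<\beta<1$, and put $u=e^{-C_1/\beta}$. There is a subspace $V$ of codimension at most $\beta n/8$ such that, for every $0<\eta\le1$ and every $(V,\eta)$-rotation $M$ independent of $X$,*
$$I(M;MX)\le Cn\eta/u,\tag{6}$$
$$H(1\{X_j\ge t\}\mid MX)\le C\eta\quad\text{for all }j\text{ and }t.\tag{7}$$

**Proof.** Put $R=C_0\sqrt n$ and $\pi=P(|X|>R)\le1/16$. Let $X_{\rm in}$ and $X_{\rm out}$ be $X$ conditioned on $|X|\le R$ and on $|X|>R$. Since $|MX|=|X|$,
$$I(M;MX)=(1-\pi)I(M;MX_{\rm in})+\pi I(M;MX_{\rm out}).$$
Rotations preserve volume. So if $X'$ has density $p'$ and $f$ is any probability density, then
$$I(M;MX')\le E\log\frac{p'(X')}{f(MX')}.\tag{8}$$

*The inner part.* The vector $X_{\rm in}$ is log-concave. Its one-dimensional marginals have densities at most $16/15$, so their variances are at least $\frac1{12}(15/16)^2>1/20$. Take $\xi$, $\Sigma$ and $V$ from Corollary 3.2 applied to $X_{\rm in}$. Then $d=\dim V\ge7n/8$, so $d\ge2$.

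Set $s=2\eta R/(u\sqrt d)$, and let $e^{-\psi}$ be the density of $Y=X_{\rm in}+s\xi$. The function $\psi$ is convex. As for any Gaussian convolution (see Appendix A),
$$\nabla^2\psi\preceq(s^2\Sigma)^{-1},\qquad E|\Sigma^{1/2}\nabla\psi(Y)|^2\le n/s^2.$$

Condition on $X_{\rm in}=x$ and on $(\kappa,r)$ in (5). Let $Z'$ be a standard Gaussian vector in $V\cap x_V^\perp$ with direction $U$. Since $E|Z'|\ge\sqrt d/2$, we have $rU=E[\lambda Z'\mid U]$ for some $0\le\lambda\le2\eta R/\sqrt d=su$. Also $\operatorname{Cov}(\lambda Z')\preceq s^2\Sigma$, so $s\xi$ has the law of $\lambda Z'$ plus an independent centered Gaussian vector. Two applications of Jensen's inequality give
$$E\psi(MX_{\rm in})\le E\psi(Y+v),\qquad v=-\kappa P_VX_{\rm in}.$$
Here $|\Sigma^{-1/2}v|\le\eta^2R/(2u)\le s\eta\sqrt n/4$. Taylor's theorem and the Cauchy–Schwarz inequality yield
$$E\psi(Y+v)\le h(Y)+n\eta/4+n\eta^2/32.$$
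By (8) and Corollary 3.2, $I(M;MX_{\rm in})\le Cns+n\eta\le Cn\eta/u$.

*The outer part.* Assume $\pi>0$. Put $\delta(y)=9\eta|y|$ and $\phi(y)=y/(1+\delta(y))$. The map $\phi$ is injective, with Jacobian determinant $(1+\delta)^{-n-1}$. For $y=Mx$ and $\delta=\delta(y)=\delta(x)$,
$$\phi(y)=\frac{x+\delta w}{1+\delta},\qquad w=\frac{y-x}{\delta},\qquad|w|\le\frac19.$$
Log-concavity and (F3) therefore give $p(\phi(Mx))\ge e^{-Cn\delta}p(x)$.

Apply (8) with $f$ proportional to $p(\phi(y))(1+\delta(y))^{-n-1}$ on $\{|y|>R\}$. Its normalizing constant is at most $\pi'=P(|X|>R')$, where $R'=R/(1+9\eta R)$. Hence
$$\pi I(M;MX_{\rm out})\le Cn\eta\,E\big[|X|\,1\{|X|>R\}\big]+\pi\log(\pi'/\pi).$$
By (F4), the expectation is at most $\sqrt{n\pi}\le C$. The last term is at most $\pi'-\pi$, and we claim that $\pi'-\pi\le C\eta R$. This is trivial if $9\eta R\ge1/3$. Otherwise $R'\ge3R/4$. The function $G(r)=P(|X|\le r)$ is log-concave and $G(R/2)\ge3/4$, so
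$$\pi'-\pi\le\log\frac{G(R)}{G(R')}\le\frac{R-R'}{R'-R/2}\log\frac43\le C\eta R.$$
This proves (6).

*The label.* Put $y=1\{X_j\ge t\}$ and $z=((MX)_j-t)/\eta$. Conditional entropy is at most the logloss of any predictor. Thus the left side of (7) is at most
$$E\log(1+e^{-(2y-1)z})\le E\big[|z|\,1\{y\ne1\{z\ge0\}\}\big]+Ee^{-|z|}.$$
Given $M$, we have $(MX)_j=a^TX$ for a unit vector $a$ with $|a-e_j|\le\eta$. The two terms are at most $C\eta$ by (3) and $2\eta$ by (F2). $\square$

We can now state the main result.

**Theorem 4.3:** *For $0<\beta<1$, let $c_\beta=e^{-C/\beta}$, where $C$ is a universal constant. Let $\mu$ be any isotropic log-concave distribution on $\mathbb R^n$, $n\ge2$, and let $0<\epsilon\le c_\beta$. Then for all but a $\beta$ fraction of the problems $\mathcal D_{j,q}$, every rotationally invariant algorithm that learns $\mathcal D_{j,q}$ to error $\epsilon$ needs*
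$$m>c_\beta\,\frac n\epsilon$$
*examples. The exceptional set depends only on $\mu$, $\beta$ and $\epsilon$. The algorithm may depend on $\mu$, $j$, $q$ and $\epsilon$.*

The proof is in Appendix B. The bound is tight. The hard-margin linear SVM is rotationally invariant and learns each $\mathcal D_{j,q}$ from $O(n/\epsilon)$ examples (Vapnik, 1998; Bousquet et al., 2020). For fixed $\beta$, the best invariant sample complexity is therefore $\Theta(n/\epsilon)$ outside the exceptional set. In contrast, one-feature thresholds induce at most $n(m+1)$ labelings of $m$ points. By the standard growth function bound (Vapnik, 1998), any consistent one learns from $O(\epsilon^{-1}\log(n/\epsilon))$ examples.

The closest earlier result for general log-concave inputs is due to Balcan and Long (2013), extending Long (1995). They show that $\Omega(n/\epsilon)$ examples are needed to learn the class of *all* homogeneous halfspaces. In their setting the distribution stays fixed while the target varies, so the inputs say nothing about the target. In ours the target is fixed, and the only uncertainty is a rotation that moves the target and the distribution together. The two settings agree for spherically symmetric inputs, but in general the inputs carry information about the target. Wahl (2021) handles such information for Gaussian covariance models using Fisher information, a tool that is unavailable here.

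**Remark.** Theorem 4.3 does not assert hardness for a prescribed threshold, such as the median. The proof uses many thresholds per feature so that the uncertainty in the labels outweighs the information in the test inputs. We do not know whether this can be avoided, or whether $c_\beta$ can be made polynomial in $\beta$.

## 5. Examples

**The cube.** Let $X$ be uniform on $[-\sqrt3,\sqrt3]^n$. Theorem 4.3 says that locating the faces of the cube, by IC or by any other invariant method, improves on the SVM's $O(n/\epsilon)$ by at most a constant factor for most problems.

The cube also shows that (4) has the right order. The density of $X+sB^{-1}Z$ never exceeds the height of the density of $X$, and outside the cube it is at most half that height. So the entropy increase is at least $\log2$ times the probability of leaving the cube. For sufficiently small $s$, this probability is at least $cs\sum_i|B^{-T}e_i|$. By Hadamard's inequality the sum is at least $n|\det B|^{-1/n}$. This is of order at least $n$ for every $B$ allowed in Theorem 3.1.

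**The cone.** Let $(a,w)\in\mathbb R\times\mathbb R^{n-1}$ have density proportional to $e^{-a}1\{|w|\le a\}$. Then $a$ has the Gamma$(n)$ law, and $X=(a-n,w)/\sqrt n$ is isotropic and log-concave. We have
$$|w|\le\sqrt n\,|X|\le a+\frac{(a-n)^2}{2a},\qquad E(a-|w|)=1,\qquad E\frac{(a-n)^2}{2a}=\frac n{2(n-1)}\le1.$$
Since $a/\sqrt n=\sqrt n+X_1$, it follows that
$$E\big||X|-\sqrt n-X_1\big|\le2/\sqrt n.$$
The invariant rule $1\{|x|\ge\sqrt n+t_1(q)\}$ uses no examples. By (F2), its error on $\mathcal D_{1,q}$, averaged over $q$, is at most $2/\sqrt n$. Thus Theorem 4.3 must allow exceptional features.

**A distribution that is not log-concave.** The uniform distribution on $\{\pm\sqrt n\,e_i\}$ is isotropic. Memorizing the training set is rotationally invariant and has expected error at most $e^{-m/(2n)}$ on any deterministic target. So $O(n\log(1/\epsilon))$ examples suffice, and isotropy alone does not give a bound of order $n/\epsilon$.

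## Appendix A: Proof of Theorem 3.1

We pair the score of the smoothed density with a monotone function of the noise. Convexity bounds this pairing above by $Cn$. A Gaussian covariance identity bounds it below in terms of the Hessian of the smoothed log-density.

**Step 1: The position.** We use a variant of the maximal Gaussian measure position of Bobkov (2011). For invertible $B$ and $b\in\mathbb R^n$, let
$$\Phi(B,b)=|\det B|^{1/2}\,Ee^{-|BX-b|^2/2}.$$
Jensen's inequality gives $\Phi(\mathrm{Id},0)\ge e^{-n/2}$.

For an upper bound, keep only those $k$ singular directions of $B$ in the exponent for which $\sigma_i\ge1$. The corresponding marginal of $X$ has density at most $C^k$ by (F5). Hence
$$\Phi(B,b)\le C^n\prod_i\sigma_i^{1/2}\prod_{\sigma_i\ge1}\sigma_i^{-1}=C^n\exp\Big(-\frac12\sum_i|\log\sigma_i|\Big).$$
So $\Phi\ge e^{-n/2}$ forces $\sum_i|\log\sigma_i|\le Cn$. On this compact set of matrices, $\Phi\to0$ uniformly as $|b|\to\infty$. Thus $\Phi$ has a maximizer $(B,b)$, and $B$ satisfies the stated bound on its singular values.

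Put $Y_0=BX-b$, and let $W$ have the law of $Y_0$ reweighted by $e^{-|w|^2/2}$. Replace $Y_0$ by $(\mathrm{Id}+\tau A)Y_0+\tau v$ and differentiate $\log\Phi$ at $\tau=0$. This gives $\frac12\operatorname{tr}A=E\langle W,AW+v\rangle$ for all $A$ and $v$, that is,
$$EW=0,\qquad EWW^T=\mathrm{Id}/2.$$
The normalizing constant of the reweighting is $\Phi(B,b)|\det B|^{-1/2}\ge e^{-Cn}$. Also $h(Y_0)=h(X)+\log|\det B|$, and $h(X)\ge-Cn$ by (F5). Therefore
$$D(W\|Y_0)\le Cn,\qquad h(Y_0)\ge-Cn.\tag{9}$$

**Step 2: A monotone map.** The density of $W$ is a log-concave function times the standard Gaussian density. By Caffarelli's (2000) contraction theorem, $W$ has the law of $T(Z)$, where $T$ is 1-Lipschitz and is the gradient of a convex function. Thus $0\preceq\nabla T\preceq\mathrm{Id}$ almost everywhere. The Gaussian Poincaré inequality gives
$$E\nabla T(Z)\succeq E[\nabla T(Z)^2]\succeq\operatorname{Cov}(W)=\mathrm{Id}/2.$$
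Define
$$\Gamma(z)=\int_0^1E\,\nabla T\big(\tau z+\sqrt{1-\tau^2}\,Z\big)\,d\tau.$$
Then $0\preceq\Gamma\preceq\mathrm{Id}$ and $E\Gamma(Z)\succeq\mathrm{Id}/2$. Since $ET(Z)=0$, the Gaussian covariance identity (Houdré & Pérez-Abreu, 1995) states that for every Lipschitz map $F:\mathbb R^n\to\mathbb R^n$,
$$E\langle F(Z),T(Z)\rangle=E\operatorname{tr}\big(\nabla F(Z)\,\Gamma(Z)\big).\tag{10}$$
Positivity of such pairings of Hessians also underlies the correlation inequality of Hu (1997).

**Step 3: Stability of the Hessian.** Let $Y_t$ be $Y_0$ plus independent $N(0,t\,\mathrm{Id})$ noise, and let $e^{-\psi_t}$ be its density. By (F1) and direct differentiation,
$$0\preceq\nabla^2\psi_t(y)=t^{-1}\mathrm{Id}-t^{-2}\operatorname{Cov}(Y_0\mid Y_t=y)\preceq t^{-1}\mathrm{Id}.$$
Define
$$G_t=\nabla^2\psi_t(Y_t),\qquad Q(t)=E\|G_t\|_F^2\le\frac n{t^2},\qquad\mathcal J(t)=E|\nabla\psi_t(Y_t)|^2=E\operatorname{tr}G_t\le\frac nt.$$

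Fix $0<t'<t\le1$, and write $Y_t=Y_{t'}+\sqrt{t-t'}\,Z$ with $Z$ independent of $Y_{t'}$. Differentiating this convolution twice gives
$$G_t=E[G_{t'}\mid Y_t]-\operatorname{Cov}\big(\nabla\psi_{t'}(Y_{t'})\mid Y_t\big).$$
Thus $E[G_{t'}\mid Y_t]\succeq G_t\succeq0$, and so $E\operatorname{tr}(G_{t'}G_t)\ge Q(t)$. Consequently,
$$E\|G_{t'}-G_t\|_F^2\le Q(t')-Q(t).\tag{11}$$
In particular, $Q$ is nonincreasing.

**Step 4: The pairing.** Take $W=T(Z)$, with the same $Z$ as in Step 3. Let $W'$ be $W$ plus independent $N(0,t\,\mathrm{Id})$ noise. As in Cover and Zhang (1994), convexity lets us bound a quantity that depends on a coupling using only its marginals:
$$E\langle\nabla\psi_t(Y_t),W'-Y_t\rangle\le E\psi_t(W')-h(Y_t)=h(W')+D(W'\|Y_t)-h(Y_t)\le Cn.$$
The last step uses $\operatorname{Cov}(W')\preceq\frac32\mathrm{Id}$, the inequalities $D(W'\|Y_t)\le D(W\|Y_0)$ and $h(Y_t)\ge h(Y_0)$, and (9). Integration by parts gives $E\langle\nabla\psi_t(Y_t),Y_t\rangle=n$. Hence
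$$E\langle\nabla\psi_t(Y_t),W\rangle\le Cn.$$

Now apply (10) conditionally on $Y_{t'}$, and use $G_t\succeq tG_t^2$. Writing $\Gamma=\Gamma(Z)$,
$$Cn\ge\sqrt{t-t'}\;E\operatorname{tr}(G_t\Gamma)\ge t\sqrt{t-t'}\;E\|G_t\Gamma^{1/2}\|_F^2.$$
The matrices $G_{t'}$ and $\Gamma$ are independent, so $E\|G_{t'}\Gamma^{1/2}\|_F^2\ge Q(t')/2$. By (11), $\Gamma\preceq\mathrm{Id}$ and the triangle inequality,
$$\big(E\|G_t\Gamma^{1/2}\|_F^2\big)^{1/2}\ge\sqrt{Q(t')/2}-\sqrt{Q(t')-Q(t)}.$$
If $Q(t)\ge\frac78Q(t')$, the right side is at least $\sqrt{Q(t')/8}$. We have shown that
$$Q(t)\ge\tfrac78Q(t')\quad\Longrightarrow\quad Q(t)\le Q(t')\le\frac{Cn}{t\sqrt{t-t'}}.\tag{12}$$

**Step 5: Removing the condition in (12).** Fix $t\le1$ with $Q(t)>0$. Put $a=21/20$ and $t_k=ta^{-k}$, and note that $a^2<8/7$. Some $k\ge0$ satisfies $Q(t_k)\ge\frac78Q(t_{k+1})$. Otherwise we would have $Q(t_k)\ge(8/7)^kQ(t)$ for all $k$, contradicting $Q(t_k)\le na^{2k}/t^2$. For the least such $k$, (12) gives
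$$Q(t)\le(7/8)^kQ(t_k)\le C(7/8)^k\,n\,t_k^{-3/2}\le Cn\,t^{-3/2}.$$

Finally, we use the heat flow identities $\frac d{dt}h(Y_t)=\mathcal J(t)/2$ and $\mathcal J'(t)=-Q(t)$ (see Villani, 2000). Since $\mathcal J(1)\le n$, we obtain $\mathcal J(t)\le Cn/\sqrt t$ for $t\le1$. The same bound holds for $t>1$, because $\mathcal J(t)\le n/t$. As $Y_0$ has finite variance and entropy, $h(Y_t)\to h(Y_0)$ when $t\to0$. Integrating over $0<t\le s^2$ proves (4). $\square$

## Appendix B: Proof of Theorem 4.3

We apply a small random rotation $M$ to many problems at once. The data carry so little information that $M$ can be coupled closely to a rotation $\tilde M$ that is independent of the data. No algorithm can predict the labels that $\tilde M$ assigns to points near a threshold, and this failure transfers to $M$. Transport inequalities are used in a similar way for generalization bounds by Lopez and Jog (2018).

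**Step 1: Setup.** Let $m\ge n$. Call $(j,q)$ *easy* if some invariant algorithm learns $\mathcal D_{j,q}$ to error $\epsilon$ from $m$ examples. Suppose that the easy pairs have outer measure greater than $\beta$. We will derive a lower bound on $\epsilon$.

Take $V$ and $u$ from Proposition 4.2, and let $d=\dim V$. Put $b=c_3\beta$ and $K=\lceil e^{C_2/\beta}\rceil$. The small constant $c_3$ is fixed in Step 4, and $C_2$ is then taken sufficiently large. Define
$$N=Km,\qquad\rho=\frac n{K^2m},\qquad\eta=\frac\rho b.$$
Then $NK\rho=n$ and $\rho\le\eta\le1/(bK^2)$. Our choice of $C_2$ makes $\eta$ smaller than any prescribed constant multiple of $\beta^2$.

For more than $\beta n/2$ features, the easy levels $q$ have outer measure greater than $\beta/2$. At most $\beta n/4$ features have $|P_Ve_j|^2<1/2$, because $\sum_j(1-|P_Ve_j|^2)\le\beta n/8$. Removing these leaves a set $J$ of more than $\beta n/4$ features.

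For each $j\in J$, choose $K$ easy levels in $[\beta/8,1-\beta/8]$ that are pairwise at least $\beta/(8K)$ apart. This can be done greedily, since each choice excludes length at most $\beta/(4K)$ from a set of outer measure greater than $\beta/4$. Let $t_{jk}$ and $L_{jk}$, for $1\le k\le K$, be the corresponding thresholds and algorithms. By (F2), the thresholds for each $j$ are at least $\beta/(8K)>2\rho$ apart.

**Step 2: The random rotation.** Let $A$ be an antisymmetric matrix on $V$, extended by zero to $V^\perp$. Its entries above the diagonal are independent $N(0,\eta^2/(C_3d))$ variables, conditioned on $\|A\|\le\eta$. By the standard bound on the norm of a Gaussian matrix, this event has probability at least $1/2$ for a suitable $C_3$. Then $M=e^A$ is a $(V,\eta)$-rotation.

For $j\in J$, write $Me_j=e_j-\kappa P_Ve_j+rU$ as in (5). Note that $U\perp e_j$. Before conditioning, $|Ae_j|^2$ is $\eta^2|P_Ve_j|^2/(C_3d)$ times a $\chi^2_{d-1}$ variable. Moreover,
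$$r\ge|Me_j-e_j|-\eta^2/2\ge|Ae_j|/2-\eta^2/2.$$
Since $\eta$ is small, there is a universal $c_2>0$ with $P(r\ge c_2\eta)\ge9/10$.

Draw $m$ training inputs and $N$ test inputs from $\mu$, independently of $M$. Let the observation $\mathcal O$ consist of:

- all $m+N$ inputs after rotation by $M$;
- the labels of the $m$ training inputs for all the problems $(j,k)$;
- the random seeds of the algorithms.

The examples are independent given $M$, so mutual information is subadditive over them. By Proposition 4.2,
$$I(A;\mathcal O)=I(M;\mathcal O)\le C(m+N)\frac{n\eta}u+CmKn\eta\le\frac{Cn^2}{Kbu}.$$

The law of $A$ is a Gaussian with coordinate variance $v=\eta^2/(C_3d)$, restricted to a convex set. Such a law $\nu$ satisfies the transport inequality $W_2(\nu',\nu)^2\le2vD(\nu'\|\nu)$ for every $\nu'$, where $W_2$ is the quadratic Wasserstein distance (Talagrand, 1996; Otto & Villani, 2000). Apply this to the conditional law of $A$ given $\mathcal O$. We obtain a copy $\tilde A$ of $A$ that is independent of $\mathcal O$ and satisfies $E\|A-\tilde A\|_F^2\le4vI(A;\mathcal O)$. The exponential map is 1-Lipschitz in Frobenius norm on antisymmetric matrices. Thus $\tilde M=e^{\tilde A}$ satisfies
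$$E\|M-\tilde M\|_F^2\le\frac{C\eta^2n}{Kbu}.\tag{13}$$

**Step 3: A Lipschitz count of errors.** Let $z^{(1)},\dots,z^{(N)}$ be the rotated test inputs. Train $L_{jk}$ on the rotated training inputs with their $(j,k)$ labels, and let $\hat y_{ijk}$ be its prediction at $z^{(i)}$. Put
$$w_{ijk}=1\{|z^{(i)}_j-t_{jk}|\le\rho\},\qquad\ell(x)=\min\{1,\max\{x,0\}/\rho\}.$$
For a rotation $M'$, define
$$\Psi(M')=\sum_{i=1}^N\sum_{j\in J}\sum_{k=1}^Kw_{ijk}\,\ell\Big((1-2\hat y_{ijk})\big(\langle M'e_j,z^{(i)}\rangle-t_{jk}\big)\Big).$$
The function $\Psi$ is determined by $\mathcal O$. At $M'=M$, a term is positive only if the corresponding prediction is wrong.

Let $p_{jk}=Ew_{ijk}$ and $\mathcal N=N\sum_{j,k}p_{jk}$. Given $M$, the variable $z_j^{(i)}$ is isotropic and log-concave. By (3) and (F2), its distribution function on $[t_{jk}-\rho,t_{jk}+\rho]$ is within $C\eta+\rho\le\beta/16$ of the chosen level. By (F2), its density on this interval is at least $c\beta$. So for a universal $c_1>0$,
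$$p_{jk}\ge c_1\beta\rho,\qquad\mathcal N\ge c_1\beta\rho\,NK|J|\ge c_1\beta^2n^2/4.$$

Condition on $M$. By invariance, the hypothesis of $L_{jk}$ has error at most $\epsilon$ on the rotated problem with probability at least $9/10$. This event is independent of the test inputs. On the event, bound each term of $\Psi(M)$ by the indicator of an error. Off the event, bound it by $w_{ijk}$. This gives
$$E\Psi(M)\le NK|J|\,\epsilon+\mathcal N/10.\tag{14}$$

**Step 4: The independent rotation produces many errors.** Fix $(i,j,k)$, and abbreviate $z=z^{(i)}$, $t=t_{jk}$ and $w=w_{ijk}$. Applying (5) to $\tilde M$,
$$\langle\tilde Me_j,z\rangle-t=(z_j-t)-\kappa\langle P_Ve_j,z\rangle+r\langle U,z\rangle.$$
Here $(\kappa,r,U)$ is independent of $\mathcal O$. The law of $z$ is a mixture of isotropic log-concave laws, so (1) and (2) apply to it. We bound three bad events.

1. By Step 2, $P(w=1,\ r<c_2\eta)\le p_{jk}/10$.
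2. By (2), $P(w=1,\ |\langle U,z\rangle|<3b/c_2)\le C\rho b$. We fix $c_3$ so that this is at most $c_1\beta\rho/10\le p_{jk}/10$.
3. By (1) and Markov's inequality, $P(w=1,\ \kappa|\langle P_Ve_j,z\rangle|>\rho)\le C\eta^2$. This is at most $p_{jk}/10$, since $p_{jk}\ge c_1c_3\beta^2\eta$ and $\eta$ is small.

So with probability at least $0.7p_{jk}$, we have $w=1$ and none of the three events occurs. The first two terms of the decomposition are then at most $\rho$ each in absolute value, and the last is at least $3\rho$ in absolute value. Replacing $U$ by $-U$ preserves this event and the joint law. It leaves the prediction unchanged and reverses the sign of the last term. Hence the loss $\ell$ equals 1 with conditional probability $1/2$. Summing over $(i,j,k)$,
$$E\Psi(\tilde M)\ge0.35\,\mathcal N.\tag{15}$$

**Step 5: Comparing the two rotations.** For each $j$ the windows around the thresholds are disjoint, so $w_{ij}=\sum_kw_{ijk}$ is 0 or 1. Put
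$$S_j=\sup_{|a|=1}\sum_{i=1}^Nw_{ij}\,|a^Tz^{(i)}|.$$
Given $M$, the vectors $w_{ij}z^{(i)}$ are i.i.d. in $i$. By (1),
$$E\big[w_{ij}|a^Tz^{(i)}|\;\big|\;M\big]\le CK\rho,\qquad E\big[w_{ij}|z^{(i)}|^2\;\big|\;M\big]\le CK\rho n.$$
Let $\sigma_i$ be independent random signs. The symmetrization and contraction inequalities (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12), applied conditionally on $M$, give
$$ES_j^2\le C(NK\rho)^2+C\,E\Big|\sum_i\sigma_iw_{ij}z^{(i)}\Big|^2\le C(NK\rho)^2+CNK\rho n\le Cn^2.$$

The function $\ell$ is $1/\rho$-Lipschitz. By the Cauchy–Schwarz inequality and (13),
$$E|\Psi(M)-\Psi(\tilde M)|\le\frac1\rho\,E\sum_{j\in J}|(M-\tilde M)e_j|\,S_j\le\frac C\rho\Big(\frac{\eta^2n}{Kbu}\Big)^{1/2}n^{3/2}=\frac{Cn^2}{b^{3/2}\sqrt{Ku}}.$$
For $C_2$ large enough, the right side is at most $c_1\beta^2n^2/40\le\mathcal N/10$.

Combining this with (14) and (15) yields $NK|J|\,\epsilon\ge0.15\,\mathcal N$. Therefore
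$$\epsilon\ge0.15\,c_1\beta\rho=\frac{0.15\,c_1\beta}{K^2}\cdot\frac nm.\tag{16}$$

Choose the constant in the theorem so that $c_\beta\le c_1\beta/(10K^2)$ for all $\beta\in(0,1)$. Given $\epsilon\le c_\beta$, let $m=\lfloor c_\beta n/\epsilon\rfloor$. Then $m\ge n$ and $\epsilon\le c_\beta n/m$, so (16) fails. The easy pairs for this $m$ therefore lie in a set of measure at most $\beta$. An algorithm can always ignore extra examples, so no pair outside this set can be learned from fewer than $m$ examples either. $\square$
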